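# Almost-Linear Monte Carlo for Subtraction-Free Kernel Summations of Any Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Many kernel statistics are nested summations, and at depth $D$ their direct evaluation on $n$ points takes $n^D$ steps. Holmes, Gray and Isbell proposed approximating them by stratified sampling, with guarantees that are asymptotic and depend on the variance of the terms. We determine when this idea works on every dataset. We consider summations of fixed depth built from one radial kernel and positive weights by operations that are Lipschitz on a logarithmic scale. These include sums, products, ratios and powers, but not differences. Kernel values are floored at $1/\mathrm{poly}(n)$, and weights have polynomial range.

For heavy-tailed kernels such as the Cauchy kernel in any dimension $d$, and for kernels such as the Gaussian in dimension $o(\log n)$, we construct strata in time $O(dn^{1+\delta})$, for any $\delta>0$. Each summation can then be approximated to relative error $\epsilon$ in time $\tilde O(dn^\delta\epsilon^{-2})$. For Gaussian-type kernels in dimension $\Omega(\log n)$, the exponent of $n$ must instead grow linearly with $D$, unless the randomized Exponential Time Hypothesis fails. The constants in our upper bounds grow very quickly with $D$ and $1/\delta$.

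## 1 Introduction

Cross-validation scores, multi-point correlations and normalized kernel statistics are computed by sums nested inside other sums. Each level multiplies the direct cost by $n$. Holmes, Gray and Isbell [1] proposed one method for the whole class: stratify the data spatially, then sample recursively. Their goal was relative error, at any depth, with a sampling cost that does not grow with $n$. Their analysis assumes that sample means have reached their normal limits, and it bounds the cost by the dispersion of the terms. At a small bandwidth a few terms can carry an entire sum, and the analysis then promises no speedup.

Later work treats two sides of the problem separately. Kernel density data structures give worst-case relative error for a single sum at a single query point. Multilevel Monte Carlo handles deep nesting, but needs bounds on the variance. The difficult case is an inner sum that depends on several outer indices. It has too many values to tabulate, and it may sit in a denominator, where its smallest values matter most.

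We resolve this case for subtraction-free summations of fixed depth, with one floored radial kernel and weights of polynomial range. Section 2 defines the class and the two kinds of kernel. The table gives the worst-case cost at fixed accuracy, omitting a factor $d$. Here $\delta>0$ is arbitrary, and ETH is the randomized Exponential Time Hypothesis.

| Kernel | $d=o(\log n)$ | $d=\Omega(\log n)$ |
|---|---|---|
| Heavy-tailed (Cauchy, Student) | $n^{1+\delta}$ | $n^{1+\delta}$ |
| Light-tailed (Gaussian, exponential) | $n^{1+\delta}$ | $n^{\Omega(D)}$ under ETH |

In the three tractable cases, one index serves all summations with given bounds on depth and Lipschitz constant. Each evaluation then costs only $n^\delta$.

The main contribution is the construction of strata that are simultaneously good for all these summations, in any dimension. It uses the fact that a heavy-tailed kernel, viewed up to small powers of $n$, makes every metric look like a tree to any bounded set of points. We also give a second construction for light tails, and a reduction that supplies the hard entry of the table. The same reduction shows that subtraction, unbounded weights, or a second unrelated metric would each make the class hard.

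## 2 Problem definition and previous work

Write $\kappa_{ij}$ for the kernel value between points $i$ and $j$. Three examples of what we wish to compute are

$$\hat w_i=\frac{\sum_{j\ne i}\kappa_{ij}w_j}{\sum_{j\ne i}\kappa_{ij}},\qquad \sum_{i_1,\dots,i_p}\ \prod_{\{s,t\}\in E}\kappa_{i_si_t},\qquad \sum_{i,j,k}\frac{\kappa_{ij}\kappa_{jk}\kappa_{ki}}{\sum_l\kappa_{il}\kappa_{jl}\kappa_{kl}}.$$

The first is a leave-one-out regression estimate. The second is a $p$-point sum with an arbitrary pattern graph $E$. The third has an inner sum with $n^3$ values in a denominator.

**Data and kernels.** Fix $C\ge1$ and put $N=n^C$. A dataset consists of points $x_1,\dots,x_n\in\mathbb R^d$, each carrying a fixed number of weights in $[1/N,N]$. The bandwidth is arbitrary and is absorbed into the scale of the data.

The kernel is $K(r)=e^{-\phi(r)}$, where $\phi$ is continuous, nondecreasing and unbounded, with $\phi(0)=0$. We assume that it has a *tail index* $\gamma\in[0,\infty)$:

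$$\lim_{r\to\infty}\phi(cr)/\phi(r)=c^\gamma\quad\text{for all }c>0.$$

The kernel is *heavy-tailed* if $\gamma=0$ and *light-tailed* otherwise. Power-law kernels have $\gamma=0$, the exponential kernel has $\gamma=1$, and the Gaussian has $\gamma=2$. All our results concern the floored values

$$\kappa_{ij}=\max\{K(\|x_i-x_j\|),\,1/N\}.$$

For a power-law kernel and data of polynomial diameter, the floor is inactive once $C$ is large enough.

**Summations.** A *link* with constant $L\ge1$ is a function $f:(0,\infty)^m\to(0,\infty)$ such that

$$|\log f(u)-\log f(v)|\le L\max_l|\log u_l-\log v_l|. \tag{1}$$

Sums, products, ratios, fixed real powers, minima and maxima are links, as are their compositions.

Tuples $\mathbf a=(a_1,\dots,a_k)$ always consist of distinct indices, which we call *anchors*. Let $A(\mathbf a)$ list their weights and the kernel values between them. An *admissible summation* has the form

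$$G(\mathbf a)=f\Big(A(\mathbf a),\ \sum_{y\notin\mathbf a}F_1(\mathbf a,y),\ \dots,\ \sum_{y\notin\mathbf a}F_m(\mathbf a,y)\Big), \tag{2}$$

where $f$ is a link and each $F_l$ is admissible. Its *depth* is $0$ if $m=0$, and otherwise is one more than the largest depth of an $F_l$. Its *order* is $k$ plus its depth. Sums that also run over some anchors reduce to (2) by recursively splitting off those terms. The three examples are therefore admissible.

**Goal.** Fix the kernel, $C$, the number of weights, a bound $D<n$ on the order, and a bound $L$ on the link constants. A *$\delta$-scheme* for a family of datasets has two parts.

1. It builds an index in time $O(dn^{1+\delta})$. The index is valid with probability at least $1-1/n$.
2. Given a valid index, any admissible $G$ within these bounds, any tuple $\mathbf a$, and $\epsilon,\alpha\in(0,1/2]$, it returns $G(\mathbf a)$ to relative error $\epsilon$ with probability at least $1-\alpha$. This takes time $O\big(dn^\delta\epsilon^{-2}\,\mathrm{polylog}\frac1{\epsilon\alpha}\big)$.

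Implied constants may depend on $\delta$, the fixed parameters and the number of sums in $G$, but not on the data. We charge unit cost for arithmetic, random draws, and evaluations of $\phi$, its inverse and the links.

**Previous work.** Multi-tree methods [2] approximate such sums deterministically. A conjecture reported in [1] is that they cannot reduce $n^p$ below $n^{\log p}$.

For single sums in high dimension, Charikar and Siminelakis [3] introduced importance sampling by hashing. Backurs et al. [4] obtained polylogarithmic query time for smooth, polynomially decaying kernels, and Charikar, Kapralov and Waingarten [5] improved the dependence on $\epsilon$. For a single sum, these bounds are sharper than ours. Alman et al. [6] studied matrix–vector products and sparsification. Multiplicatively Lipschitz kernels and a change of behavior near dimension $\log n$ both appear in their work. Bakshi et al. [7] estimate triangle weights when the kernel entries are bounded away from zero. Shah, Silwal and Xu [8] give recent algorithms and quadratic lower bounds for Gaussian double sums. We know of no earlier almost-linear bound for arbitrary patterns and nestings.

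For general nested expectations, multilevel Monte Carlo [9] achieves cost close to $\epsilon^{-2}$ at every fixed depth [10]. The error there is additive, and the constants depend on moments that in our setting can be powers of $n$. Section 3 adapts this known method.

The closest results in form come from database theory. First-order counting takes almost linear time on structures of low degree [11] and on nowhere dense classes [12]. Unrestricted nested counting is hard even on trees [12]. Dreier and Rossmanith [13] approximate nested comparisons of counts with constants on sparse graphs, by rounding counts into unary labels. They show that their problem becomes hard if two counts may be multiplied or compared. Our links permit products and ratios of sums, but cannot impose sharp thresholds. We borrow the rounding of counts from this literature, together with color refinement, back-and-forth arguments and locality [14].

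## 3 Multi-stage Monte Carlo

We first isolate the property that the strata must have. Fix an integer $H\ge10C$ and set

$$R=N^{1/H}.$$

Throughout, the exponent in $R^{O(1)}$ depends only on $D$ and $L$, and **never on $H$**. Choosing $H$ large at the end therefore makes every such factor at most $n^\delta$. Quantities called *constant* may depend on $H$. We take $n$ large enough that each constant, and each fixed power of $\log n$, is at most $R$. Smaller datasets are evaluated directly.

A *stratification* for $\mathbf a$ is a list of $M$ nonempty sets of points, possibly overlapping, with a rule that assigns each $y\notin\mathbf a$ to one entry $U(y)$ of the list containing it. It is *balanced* if, for a known $\Lambda=R^{O(1)}$,

$$M\,|U(y)|\,F(\mathbf a,y)\le\Lambda\sum_{z\notin\mathbf a}F(\mathbf a,z) \tag{3}$$

for all $y\notin\mathbf a$ and all admissible $F$ within our fixed bounds.

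To make a *draw*, choose a uniform entry $U$ of the list and a uniform $y\in U$. Put $W=M|U|$ if $y\notin\mathbf a$ and $y$ is assigned to this entry, and put $W=0$ otherwise. Then $E[Wg(y)]=\sum_{z\notin\mathbf a}g(z)$ for every function $g$.

---

**Algorithm 1** Multilevel sampling from balanced strata.

**Approx**$(G,\mathbf a,\epsilon,\alpha)$, with $G$ as in (2)

1. For $l=1,\dots,m$, set $\hat T_l\leftarrow$ **ApproxSum**$(F_l,\mathbf a,\epsilon/(4L),\alpha/m)$.
2. Return $f(A(\mathbf a),\hat T_1,\dots,\hat T_m)$.

**ApproxSum**$(F,\mathbf a,\epsilon,\alpha)$

1. Set $\ell_*\leftarrow\lceil\log_2(2/\epsilon)\rceil$.
2. For $1\le\ell\le\ell_*$, set $m_\ell\leftarrow\lceil72\Lambda^2\ell_*^2\,4^{-\ell}\epsilon^{-2}\log(4\ell_*/\alpha)\rceil$. Set $\beta\leftarrow\alpha/(4\sum_\ell m_\ell)$.
3. Let $Y_\ell$ be the mean of $W(\hat F_\ell-\hat F_{\ell-1})$ over $m_\ell$ independent draws. Here $\hat F_0=0$, and $\hat F_t$ for $t\ge1$ is a fresh call to **Approx**$(F,(\mathbf a,y),2^{-t},\beta)$. A draw with $W=0$ contributes zero.
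4. Return $\sum_\ell Y_\ell$ if it is positive, and $1$ otherwise.

---

**Theorem 1.** *Suppose every tuple of length less than $D$ has a balanced stratification with draws taking time $dR^{O(1)}$. Then Algorithm 1 has relative error at most $\epsilon$ with probability at least $1-\alpha$, and runs in time $dR^{O(1)}\epsilon^{-2}\,\mathrm{polylog}\frac1{\epsilon\alpha}$.*

*Proof.* We use induction on the depth. Depth zero is exact. By (1), relative errors $\epsilon/(4L)$ in the sums change $\log G$ by at most $\epsilon/2$. It therefore suffices to analyze **ApproxSum**.

Let $T=\sum_zF(\mathbf a,z)$. For the analysis, clip each $\hat F_t$ to the interval $(1\pm2^{-t})F(\mathbf a,y)$. Clipping changes some value with probability at most $2\beta\sum m_\ell=\alpha/2$.

The expectations of the clipped $Y_\ell$ telescope to a number within $2^{-\ell_*}T\le\epsilon T/2$ of $T$. By (3), each clipped term at level $\ell$ has magnitude at most $3\cdot2^{-\ell}\Lambda T$. Hoeffding's inequality shows that the clipped $Y_\ell$ deviates from its mean by more than $\epsilon T/(2\ell_*)$ with probability at most $\alpha/(2\ell_*)$. A union bound gives the error guarantee.

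For the cost, note that $\log(1/\beta)=O(\log\frac R{\epsilon\alpha})$. By induction, a term at level $\ell$ costs $4^\ell dR^{O(1)}\mathrm{polylog}\frac1{\epsilon\alpha}$. Finally,

$$\sum_\ell4^\ell m_\ell=O\big(\Lambda^2\ell_*^3\epsilon^{-2}\log(4\ell_*/\alpha)\big).\qquad\square$$

To obtain a $\delta$-scheme, it remains to build an index of balanced stratifications in time $dnR^{O(1)}$.

## 4 Stratification for heavy tails

Assume $\gamma=0$. We cover the data by cells at a constant number of scales. We then color each point according to the contents of its cells. A stratum will be the set of points of one color in one cell.

**Scales.** Define $\rho(i,i)=-\infty$ and, for $i\ne j$,

$$\rho(i,j)=\max\{1,\lceil\log_R(1/\kappa_{ij})\rceil\}\in\{1,\dots,H\}.$$

Let $B_s(i)=\{j:\rho(i,j)\le s\}$, and let $r_s$ be the largest $r$ with $\phi(r)=s\log R$. For $1\le s<H$, the set $B_s(i)$ consists of the points within distance $r_s$ of $x_i$.

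As $n\to\infty$ we have $r_s\to\infty$. Hence $\phi(cr_s)/\phi(r_s)\to1<(s+1)/s$ for every constant $c$, and so

$$r_{s+1}/r_s\to\infty. \tag{4}$$

For large $n$, the triangle inequality now gives the following rule for every integer $s$. The cases $s\le0$ and $s\ge H-1$ are trivial.

> **(T)** If $i$ and $j$ are joined by at most three steps, each with $\rho\le s$, then $\rho(i,j)\le s+1$.

**Cells.** We need sparse neighborhood covers [15]. The following construction combines locality-sensitive hashing [16], as used for spanners in [17], with random-order partitioning [18].

**Lemma 1.** *In time $dnR^{O(1)}$, with probability at least $1-1/n$, we can construct $R^{O(1)}$ partitions of the data and select from them, for each point $i$ and integer $s$, a cell $Q_s(i)$ with*

$$B_s(i)\subseteq Q_s(i)\subseteq B_{s+1}(i).$$

*Proof.* Use singletons for $s\le0$ and the whole dataset for $s\ge H-1$. Fix any other $s$.

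Consider the hash $\lfloor(\langle g,x\rangle+u)/w\rfloor$, with $g$ standard Gaussian and $u$ uniform in $[0,w]$. Its collision probability depends only on distance divided by $w$, and decreases continuously from $1$ to $0$ [16]. Choose $w$ and a constant $c$ so that this probability is at least $2^{-1/H}$ at distance $r_s$ and at most $1/2$ at distance $cr_s$. Concatenate $\lceil8\log_2n\rceil$ independent hashes. The two probabilities become at least $R^{-8}/2$ and at most $n^{-8}$.

Build $\lceil R^9\rceil\le n$ such tables, and join the points of each bucket by a star. Except with probability $O(n^{-5})$, every edge of the resulting graph has length at most $cr_s$, and all pairs at distance at most $r_s$ are within two hops.

Let $V_t(i)$ be the set of points within $t$ hops of $i$. Order the points at random, and let $\pi_t(i)$ be the first point of $V_t(i)$. Propagating minima along edges computes all $\pi_t(i)$ for $t\le4H$.

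Since $|V_{4H}(i)|\le n$, some $t\in\{2,6,\dots,4H-2\}$ has $|V_{t-2}(i)|\ge|V_{t+2}(i)|/R$. So with probability at least $1/R$ we find a $t$ for which $\pi_{t-2}(i)=\pi_{t+2}(i)$. Every $j$ within two hops of $i$ satisfies $V_{t-2}(i)\subseteq V_t(j)\subseteq V_{t+2}(i)$. The cell $\{j:\pi_t(j)=\pi_t(i)\}$ then contains $B_s(i)$. Its diameter is at most $8Hcr_s$, which is at most $r_{s+1}$ by (4).

With $\lceil R^2\rceil$ independent orderings, all points receive cells except with probability $ne^{-R}$. A union bound over the scales finishes the proof. $\square$

**Colors.** Given a coloring $\chi$ of the points, define its refinement $\chi^+$. The color $\chi^+(i)$ records $\chi(i)$ and two numbers for each color class $\tau$ of $\chi$ and all integers $s,t$:

- The *mass* is $\lfloor\log_R|Q_s(i)\cap\tau|\rfloor$, or $-\infty$ if the set is empty.
- The *$t$-packing number* is obtained by scanning $Q_s(i)\cap\tau$ and accepting a point if it has $\rho>t$ to all points accepted so far. We stop at $D$ points, and record how many were accepted.

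Only $0\le s,t\le H$ give distinct information. Thus $\chi^+$ has a constant number of colors if $\chi$ does. The numbers are computed once per cell, so a refinement takes time $dnR^{O(1)}$.

We use two facts about packing numbers. If a set is the union of $j$ parts, and all pairs within a part have $\rho\le t$, its $t$-packing number is at most $j$. If a set contains $j\le D$ points with pairwise $\rho>t+1$, its $t$-packing number is at least $j$. Otherwise two of them would have $\rho\le t$ to the same accepted point, contrary to (T).

**Strata.** For a coloring $\chi$ and a nonempty tuple $\mathbf a$, the strata are the nonempty sets

$$Q_s(a_p)\cap\tau,\qquad 1\le p\le k,\quad1\le s\le H,\quad\tau\text{ a class of }\chi^+.$$

There are constantly many. To assign $y$, take the first anchor $a_p$ minimizing $\rho(y,a_p)$, let $s$ be that minimum, and let $\tau$ be the class of $y$.

For an integer $\sigma\ge0$, call two tuples of equal length *$(\chi,\sigma)$-similar* if corresponding entries have the same color and

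$$|\rho(a_p,a_q)-\rho(a'_p,a'_q)|\le\sigma\quad\text{for all }p\ne q.$$

The next lemma is the core of the argument. It says that each term of a sum has nearly as many substitutes as its stratum has points, even after the anchors are replaced by similar ones.

**Lemma 2.** *Let $\mathbf a,\mathbf a'$ be $(\chi^{++},\sigma)$-similar tuples of length $1\le k<D$, and let $y\notin\mathbf a$. Put $\sigma'=70D^2(\sigma+1)$. There are at least $|U(y)|/R^3$ points $y'\notin\mathbf a'$ for which $(\mathbf a,y)$ and $(\mathbf a',y')$ are $(\chi,\sigma')$-similar.*

*Proof.* Renumber the anchors so that $U(y)=Q_s(a_1)\cap\tau$, where $s=\rho(y,a_1)=\min_p\rho(y,a_p)$. Let $\tau_0\supseteq\tau$ be the $\chi$-class of $y$.

Choose integers $u\le s-10$ and $v\ge s$ that differ by more than $\sigma+10$ from every $\rho(a_p,a_q)$. Each of these values excludes at most $2\sigma+21$ integers, so we can arrange that

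$$v-u\le10+D^2(2\sigma+21).$$

In both tuples, the values of $\rho$ between anchors are then more than $10$ away from $u$ and $v$. Corresponding values lie on the same side of each.

Call $y'$ *suitable* if

$$y'\in\tau_0,\qquad\rho(y',a_1')\le v+2,\qquad\rho(y',a'_p)\ge u\ \text{ for all }p.$$

Such a point is not an anchor of $\mathbf a'$. Applying (T) to the triangle $y',a_1',a_p'$ in both directions gives

$$\big|\rho(y',a_p')-\max\{u,\rho(a_1',a_p')\}\big|\le v-u+3.$$

The same bound holds for $y$ and $\mathbf a$. The extended tuples are therefore similar with slack $\sigma+2(v-u+3)\le\sigma'$. It remains to count suitable points.

All points of $\tau$ have the same $\chi^+$-color, so there is a $\mu\ge1$ with

$$\mu\le|Q_u(z)\cap\tau_0|<R\mu\quad\text{for all }z\in\tau. \tag{5}$$

Let $U'=Q_s(a_1')\cap\tau$. Since $a_1$ and $a_1'$ have the same $\chi^{++}$-color, $|U'|\ge|U(y)|/R$.

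*Case 1: $|U'|\ge2DR\mu$.* If $B_{u-1}(a_p')$ contains a point $z\in\tau$, then (T) puts this ball inside $Q_u(z)$. By (5), each of these $k$ balls contains fewer than $R\mu$ points of $\tau$. At least half of $U'$ lies outside them all, and those points are suitable.

*Case 2: $|U'|<2DR\mu$.* Now $\mu\ge|U(y)|/R^3$. It suffices to find one point

$$z'\in Q_v(a_1')\cap\tau\quad\text{with }\rho(z',a_p')>u+2\text{ for all }p. \tag{6}$$

Indeed, (T) then shows that every point of $Q_u(z')\cap\tau_0$ is suitable, and there are at least $\mu$ of them.

Suppose there is no such point. Put $p$ and $q$ in the same group when $\rho(a_p,a_q)<u$. By (T) and the choice of $u$, this is an equivalence relation, and $\mathbf a'$ gives the same groups.

Every point of $Q_v(a_1')\cap\tau$ has $\rho\le u+2$ to some anchor of $\mathbf a'$. Attach it to that anchor's group, and let $j\le k$ be the number of groups used. Two points attached to the same group have $\rho\le u+3$, by (T). Hence the $(u+3)$-packing number of $Q_v(a_1')\cap\tau$ is at most $j$.

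From each group used, choose an anchor $a_p'$ that received a point. The cell $Q_{u+2}(a_p')$ meets $\tau$. By equality of colors, $Q_{u+2}(a_p)$ also contains a point $z_p\in\tau$, and $\rho(z_p,a_p)\le u+3$. Rule (T) gives $\rho(a_1',a_p')\le v+2$, so the choice of $v$ forces $\rho(a_1,a_p)<v$. Another application of (T) puts $z_p$ in $B_v(a_1)$.

Thus $Q_v(a_1)\cap\tau$ contains $y$ and the $j$ points $z_p$. These have pairwise $\rho>u+4$:

- If $\rho(z_p,z_q)\le u+4$, then $\rho(a_p,a_q)\le u+5$, which puts $p$ and $q$ in the same group.
- If $\rho(y,z_p)\le u+4$, then $\rho(y,a_p)\le u+5<s$, contrary to the definition of $s$.

Since $j+1\le D$, the $(u+3)$-packing number of $Q_v(a_1)\cap\tau$ is at least $j+1$. This contradicts $\chi^{++}(a_1)=\chi^{++}(a_1')$. $\square$

Let $\chi_0(i)$ record $\lfloor\log_Rw\rfloor$ for each weight $w$ of point $i$, and put $\chi_{r+1}=\chi_r^{++}$.

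**Lemma 3.** *Let $G$ have depth at most $r$ and $k\ge1$ free indices, with $k+r\le D$. If $\mathbf a,\mathbf a'$ are $(\chi_r,\sigma)$-similar, then*

$$G(\mathbf a)\le R^{e(r,\sigma)}G(\mathbf a'),$$

*where $e(r,\sigma)$ depends only on $r,\sigma,D,L$.*

*Proof.* Corresponding entries of $A(\mathbf a)$ and $A(\mathbf a')$ differ by a factor of at most $R^{\sigma+1}$. So we may take $e(0,\sigma)=L(\sigma+1)$.

For the step from $r$ to $r+1$, let $F$ be a summand of $G$, and use the strata defined by $\chi_r$. Lemma 2 and the inductive hypothesis give

$$|U(y)|\,F(\mathbf a,y)\le R^{3+e(r,\sigma')}\sum_{y'\notin\mathbf a'}F(\mathbf a',y'). \tag{7}$$

Divide by $|U(y)|$ and sum over $y$. The quantity $\sum_y1/|U(y)|$ is at most the number of strata, hence at most $R$. By symmetry, the sums for $\mathbf a$ and $\mathbf a'$ differ by a factor of at most $R^{4+e(r,\sigma')}$. By (1), we may take $e(r+1,\sigma)=L(4+e(r,\sigma'))$. $\square$

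**Theorem 2.** *For every heavy-tailed kernel, every choice of the fixed parameters, and every $\delta>0$, there is a $\delta$-scheme for all datasets in all dimensions.*

*Proof.* Build the cells and the colorings through $\chi_{D-1}$. Store each cell as arrays grouped by color, for each coloring. This takes time $dnR^{O(1)}$.

For a tuple of length $1\le k<D$, use the strata defined by $\chi_{D-k-1}$. Inequality (7) with $\mathbf a'=\mathbf a$ and $\sigma=0$ shows that they are balanced. For the empty tuple, use the classes of $\chi_{D-1}$. They are balanced by Lemma 3 with $k=1$. A draw needs an array lookup and at most $D$ distances. Apply Theorem 1, and take $H$ large. $\square$

Euclidean geometry was needed only to construct the graph in Lemma 1. Joining all pairs at distance at most $r_s$ instead gives the following.

**Corollary 2.1.** *Theorem 2 holds in every finite metric space given by its distance matrix, with preprocessing time $O(n^{2+\delta})$ and no factor $d$ in the evaluation time.*

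Because the index does not depend on the links, it can also be reused across bandwidths. For the Cauchy kernel $1/(1+r^2)$ with an inactive floor, the value at bandwidth $h\ge1$ is $(1-h^{-2}+h^{-2}/\kappa)^{-1}$. This is a link with constant $1$, so one index serves an entire bandwidth search.

## 5 Stratification for light tails

When $\gamma>0$, rule (T) fails. We use instead that, in low dimension, each point interacts with only a few grid cubes.

**Sites.** Let $r_*$ be the largest $r$ with $\phi(r)=\log N$. The monotone functions $u\mapsto\phi(ur_*)/\log N$ converge to $u^\gamma$, and hence do so uniformly on $[0,1]$. So there is a constant $\xi\in(0,1)$ such that, for large $n$, changing a distance by at most $\xi r_*$ changes the floored kernel by a factor of at most $R$.

Tile space with cubes of diameter $\xi r_*$. A *site* is a nonempty set consisting of all points of one $\chi_0$-color in one cube. Let $\Gamma_0$ join two sites when their cube centers are within distance $r_*$. Each site is joined to itself.

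A ball of radius $2r_*$ has volume at most $(9r_*/\sqrt d)^d$, so a cube has at most $(9/\xi)^d$ neighboring cubes. This is at most $R$ if $d\le c\log n$ for a small enough constant $c$, as we now assume. Then $\Gamma_0$ has degree at most $R^2$. It can be built in time $nR^{O(1)}$ by enumerating grid offsets.

**Labels.** For $0\le r<D$ we construct a reflexive, symmetric graph $\Gamma_r$ on the sites, of maximum degree $\Delta_r\le R^{O(1)}$. Points are adjacent if their sites are. Two tuples are *separated* if no entry of one is adjacent to an entry of the other.

We also construct labels $\lambda_r$ for tuples of length at most $D-r$, with three properties.

- **(L1)** There are constantly many labels. A label depends only on the sites of the entries, and can be computed in time $R^{O(1)}$. It determines the labels of all reordered subtuples.
- **(L2)** If $\mathbf b,\mathbf c$ are separated in $\Gamma_r$, then $\lambda_r(\mathbf b)$ and $\lambda_r(\mathbf c)$ determine $\lambda_r(\mathbf b,\mathbf c)$.
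- **(L3)** If $\lambda_r(\mathbf a)=\lambda_r(\mathbf a')$, then $G(\mathbf a)\le R^{O(1)}G(\mathbf a')$ for every admissible $G$ of depth at most $r$.

**Lemma 4.** *Such graphs and labels exist, and can be prepared in time $nR^{O(1)}$.*

*Proof.* Let $\lambda_0$ record the $\chi_0$-colors and the values $\lfloor\log_R\kappa\rfloor$, with $\kappa$ evaluated between cube centers. All three properties hold, since nonadjacent centers have $\kappa=1/N$.

Suppose stage $r$ is complete. The *type* of a point $y$ is the pair

$$\big(\lambda_r(y),\ \lfloor\log_R|\mathrm{site}(y)|\rfloor\big).$$

Call a type *rare* if it occupies fewer than $2DR\Delta_r$ sites, and *common* otherwise. The set $Z$ of points of rare types consists of at most $R^{O(1)}$ sites. Sites of one type differ in size by a factor less than $R$, and a tuple is adjacent to at most $D\Delta_r$ sites. Consequently:

> **(F)** At least half the points of any common type are separated from any given tuple.

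For a tuple $\mathbf a$ of length $k<D-r$, put $V_0=Z$, and let $V_p$ be the set of points adjacent to $a_p$ in $\Gamma_r$. The *profile* of $\mathbf a$ records $\lambda_r(\mathbf a)$, which of $V_1,\dots,V_k$ meet $Z$, and the rounded counts

$$\big\lfloor\log_R|\{y\in V_p\setminus\mathbf a:\lambda_r(\mathbf a,y)=\ell\}|\big\rfloor \tag{8}$$

for all $0\le p\le k$ and all labels $\ell$. Let $\lambda_{r+1}(\mathbf a)$ list the profiles of all reordered subtuples of $\mathbf a$, including the empty one.

Join two sites in $\Gamma_{r+1}$ if they have a common $\Gamma_r$-neighbor, or if both have a $\Gamma_r$-neighbor in $Z$. This graph contains $\Gamma_r$ and has degree at most $R^{O(1)}$. The counts in (8) can be computed one site at a time. This gives (L1) and the time bound.

For (L2), let $\mathbf b,\mathbf c$ be separated in $\Gamma_{r+1}$. Their subtuples are also separated, so it suffices to determine the profile of any ordering $\mathbf a$ of $(\mathbf b,\mathbf c)$. Only the counts (8) need an argument.

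Suppose $a_p$ belongs to $\mathbf b$. No point of $V_p$ is $\Gamma_r$-adjacent to $\mathbf c$. For $y\in V_p\setminus\mathbf b$, the tuples $(\mathbf b,y)$ and $\mathbf c$ are therefore separated in $\Gamma_r$. Given $\lambda_r(\mathbf c)$, the labels $\lambda_r(\mathbf a,y)$ and $\lambda_r(\mathbf b,y)$ determine each other, by (L1) and (L2). So the counts for $\mathbf a$ are those for $\mathbf b$ with the labels renamed. The case of an entry of $\mathbf c$ is symmetric. For $p=0$, at least one of the two tuples has no neighbor in $Z$, and the profiles tell us which. The same argument applies with that tuple in the role of $\mathbf c$.

For (L3), suppose $\lambda_{r+1}(\mathbf a)=\lambda_{r+1}(\mathbf a')$. The points outside $\mathbf a$ are covered by constantly many sets of two kinds: the sets counted in (8), and the points of one common type that are separated from $\mathbf a$ in $\Gamma_r$. On each set, $\lambda_r(\mathbf a,y)$ is constant. For the second kind this follows from (L2).

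The corresponding set for $\mathbf a'$ has the same label and at least $1/R$ times as many points, by (8) or (F). By (L3) at stage $r$ and symmetry, every sum in (2) changes by a factor of at most $R^{O(1)}$. So do the entries of $A(\mathbf a)$, and (1) completes the induction. $\square$

**Theorem 3.** *For every light-tailed kernel, every choice of the fixed parameters, and every $\delta>0$, there is a $c>0$ such that datasets with $d\le c\log n$ have a $\delta$-scheme. In particular, datasets with $d=o(\log n)$ have a $\delta$-scheme for every $\delta>0$.*

*Proof.* For a tuple of length $k<D$, put $r=D-k-1$, and define the types and the sets $V_p$ at stage $r$ as above. The strata are the common types and the individual sites in $V_0\cup\dots\cup V_k$. There are at most $R^{O(1)}$ of them. Assign $y$ to its site if that site is listed, and to its type otherwise.

At least a $1/(2D)$ fraction of $U(y)$ consists of points $y'\notin\mathbf a$ with $\lambda_r(\mathbf a,y')=\lambda_r(\mathbf a,y)$. For a site, this follows from (L1), since the site contains $y$ and at most $D-1$ anchors. For a type, it follows from (F) and (L2). Now (L3) gives (3). Apply Theorem 1, choosing first $H$ and then $c$. $\square$

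**Cross-validation scores.** With positive responses of polynomial range, the regression score of [1] is a signed combination of the admissible sums $\sum w_i^2$, $\sum w_i\hat w_i$ and $\sum\hat w_i^2$. The cubic-time conditional density score of [1] also uses a second kernel, on scalar responses $\eta_i$. Put $g_i=\sum_{l\ne i}\kappa_{il}$. Up to normalization, and apart from an admissible diagonal part, its two terms have the form

$$\sum_{j\ne k}J(|\eta_j-\eta_k|)\,G(j,k), \tag{9}$$

with $G(j,k)=\sum_{i\ne j,k}\kappa_{ij}\kappa_{ik}/g_i^2$ or $G(j,k)=\kappa_{jk}/g_j$.

**Corollary 3.1.** *Suppose that $\gamma=0$ or $d=o(\log n)$. Let $G$ be admissible, and let $J$ be nonincreasing with values in $[1/N,1]$. For every $\delta>0$, the sum (9) can be approximated to relative error $\epsilon$, with probability at least $1-\alpha-1/n$, in time $O\big(dn^{1+\delta}\epsilon^{-2}\,\mathrm{polylog}\frac1{\epsilon\alpha}\big)$.*

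*Proof.* Sort the points by response and form dyadic blocks $P$, of total size $O(n\log n)$. For fixed $j$, the other points split into $O(H\log n)$ blocks on each of which $J$ varies by a factor of at most $R$. It suffices to build, in time $d|P|R^{O(1)}$, strata that are balanced for $\sum_{k\in P}G(j,k)$ for all $j\notin P$. Their union over these blocks is balanced for the inner sum in (9). We then run **ApproxSum** for every $j$, with failure probability $\alpha/n$ and with $J$ evaluated exactly.

For heavy tails, intersect all cells with $P$ and recompute the masses in $\chi^+$ for points of $P$. When $\mathbf a'=\mathbf a$, the proof of Lemma 2 uses only these masses, because $z'=y$ satisfies (6). It therefore gives substitutes inside $P$, and Lemma 3 for the full dataset gives balance.

For light tails, intersect the sites with $P$ and recompute the types and their rarity, keeping $\lambda_r$ and $\Gamma_r$. The proof of Theorem 3 then applies within $P$. $\square$

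For these scores, the error is relative to each term, and not to their difference.

## 6 Lower bounds

We now show that light tails become hard in logarithmic dimension. Randomized ETH states that, for some $s>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{s\nu})$. Its strong form, SETH, implies that general CNF satisfiability has none running in time $2^{s\nu}\mathrm{poly}$ for any $s<1$ [19]. Our reduction uses the standard splitting of variables into blocks, as in [20].

**Theorem 4.** *Fix a light-tailed kernel and $D\ge3$. There is an admissible summation $G_D$ of depth $D$, with no free indices and $D+2$ weights per point, that has the following property. Suppose $G_D$ can be approximated within a factor $2$, with probability $2/3$, in time $O(n^\beta)$ on all datasets with $d\le c\log n$, where $\beta\ge1$ and $c>0$. Then satisfiability of CNF formulas with $\nu$ variables and $m$ clauses can be decided with bounded error in time*

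$$2^{\beta'\nu/(D-2)}\,\mathrm{poly}(\nu,m),\qquad\beta'=\beta\max\{1,c_0/c\},$$

*where $c_0$ is an absolute constant. Hence randomized ETH gives $\beta=\Omega(D)$ for each fixed $c$, and randomized SETH gives $\beta\ge D-2$ for $c\ge c_0$.*

*Proof.* Split the variables into $k=D-2$ nearly equal blocks. Form a bipartite graph whose vertices are the clauses and the assignments to single blocks. Join each assignment to the clauses it satisfies. The graph has $n_0=O(km2^{\nu/k})$ vertices and edges in total.

Assign unit vectors $e_u$ to the vertices, with pairwise inner products at most $0.1$ in absolute value. By Hoeffding's inequality, normalized random sign vectors in dimension $\lfloor c_0\log n_0\rfloor$ achieve this with high probability. Set $n=\lceil n_0^{\max\{1,c_0/c\}}\rceil$, and define $r_*$ as in Section 5. Place vertex $u$ at $\frac23r_*e_u$ and edge $uv$ at $\frac23r_*(e_u+e_v)$. Add dummy points to reach size $n$.

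A vertex is at distance $\frac23r_*$ from an incident edge, and at least $\frac23\sqrt{2.4}\,r_*>r_*$ from any other edge. Put $\kappa_0=K(\frac23r_*)$ and $\theta=\frac12(1-(2/3)^\gamma)$. For large $n$, we have $\kappa_0\ge N^{\theta-1}$. So $\kappa/\kappa_0$ equals $1$ for incident vertex–edge pairs, and is at most $N^{-\theta}$ for the others.

Give each point the weights $1/N$ and $1/\kappa_0$. Use $D$ further weights in $\{1,1/N\}$ to mark the edges, the clauses and the assignments to each block. Represent *true* by $1$ and *false* by $\mu=N^{-2}$. The function

$$\psi(u)=\min\{1,\max\{\mu,u^{2/\theta}\}\}$$

is a link in $u$ and the weight $1/N$. It sends $u\ge1$ to true and $u\le N^{-\theta}$ to false. It thus converts marks and vertex–edge incidences into truth values.

Conjunction is $\min$, disjunction is $\max$, and negation is $u\mapsto\mu/u$. An existential quantifier is $\psi$ applied to a sum, since a sum of false values is at most $n\mu\le1/N$. Let $G_D$ encode the following sentence, with every incidence conjoined with the appropriate marks:

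> There are assignments $u_1,\dots,u_k$ to the respective blocks such that, for every clause $z$, some edge is incident to $z$ and to one of the $u_p$.

The quantified objects are of different kinds, so requiring distinct indices changes nothing. The depth is $k+2=D$. The value is $1$ if the formula is satisfiable and $\mu$ otherwise. The margin $\sqrt{2.4}>3/2$ lets us round the common scale of the coordinates slightly down, so the instance needs no high precision. $\square$

Geometry entered this proof only through the incidence test. Other ways of obtaining that test give the same lower bound.

**Corollary 4.1.** *Under randomized ETH, the exponent is $\Omega(D)$ even for the Cauchy kernel on the line if the class is enlarged to allow any one of the following: subtraction, weights of unrestricted range, or kernels on two unrelated coordinates.*

*Proof.* Number the vertices of the graph by integers in $[1,n]$, and let each edge carry the numbers of its two endpoints. It suffices to test two numbers $s,t$ for equality.

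With subtraction, store them as weights and apply $\psi$ to $1/(1+N|s-t|)$. With unrestricted weights, store $N^s$ and $N^t$ in floating-point form and apply $\psi$ to the smaller of their two ratios. With two coordinates, place assignment number $s$ at $Ns$ on the first axis and clause number $t$ at $Nt$ on the second. Place their edge at $(Ns,Nt)$, and apply $\psi$ to the kernel on the relevant coordinate. $\square$

## 7 Conclusion

For subtraction-free kernel summations of fixed depth and polynomial range, the stratified sampling proposed in [1] can be made to work on every dataset, provided that the kernel is heavy-tailed or the dimension is $o(\log n)$. The cost is almost linear for the index and an arbitrarily small power of $n$ for each evaluation. For light tails in logarithmic dimension, no algorithm achieves this at all depths unless randomized ETH fails.

These results determine exponents and do not give a practical implementation. Our bound on the number of colors is a tower of exponentials of height about $2D$, and the evaluation cost is $n^\delta$ rather than constant. It remains open which summations allow polylogarithmic overhead, and which uses of a second metric, beyond (9), remain tractable.
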